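# An Efficiency Bound for Misspecification-Robust Inference in Moment Condition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** I derive an efficiency bound for confidence intervals in moment condition models that may be globally misspecified. Any estimator and any pseudo-true value are allowed, provided that the latter equals the true parameter when the model is correct. The attainable standard errors are characterized by one inequality: along every path that joins two correctly specified distributions, the integral of the standard error must be at least the difference between their parameters. The inequality is always necessary. For bounded data and a regular model it is also sufficient, up to a factor arbitrarily close to one. It implies that the Hall–Inoue correction used in the bootstrap of Lee (2014) cannot be avoided: under a mild condition, no estimator makes conventional standard errors valid, however small the permitted misspecification. Two-step GMM is minimax to first order in the degree of misspecification. In versions of Lee's two examples, the bound is found exactly and is attained by two-step GMM and by LIML.

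## 1 Introduction

This paper determines how short a confidence interval (CI) can be if it must remain valid when an overidentified moment condition model is wrong. For a correct model the answer is classical: the two-step generalized method of moments (GMM) estimator of Hansen (1982) attains the bound of Chamberlain (1987). For a misspecified model there has been, to my knowledge, no comparable statement, because different estimators converge to different pseudo-true values. I show that a sharp bound exists nonetheless. It holds over all estimators and all pseudo-true values at once, for misspecification of any fixed size.

Hall and Inoue (2003) found that misspecification adds terms to the asymptotic variance of GMM. Lee (2014) studentizes with their formula to obtain a bootstrap that is accurate whether or not the model holds. The recentered bootstraps of Hall and Horowitz (1996) and Brown and Newey (2002) rely on the conventional standard error and lose first-order validity. Similar corrections have been derived one estimator at a time (Schennach, 2007; Lee, 2016; Hansen and Lee, 2021; Hwang, Kang, and Lee, 2022).

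Two questions remain. Is the correction a defect of these estimators, which a better estimator would avoid? And is efficient weighting still optimal in any sense? Lee (2014) notes that its optimality has not been shown under misspecification, and sets aside the comparison of pseudo-true values. The survey of Andrews, Chen, and Tecchio (2025) takes the view that two-step GMM then has no efficiency advantage, since each weight matrix targets a different parameter.

I answer both questions with three results.

1. Theorem 1 characterizes the attainable standard errors. Chamberlain's bound comes from paths that stay inside the model. The new bound comes from paths that leave the model and return to it.
2. Theorem 2 shows that every valid standard error which is efficient on the model, and has a first-order expansion off it, agrees with the Hall–Inoue formula to first order. Corollary 1 concludes that no choice of estimator or pseudo-true value rescues the conventional standard error.
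3. Theorems 3 and 4 compute the bound exactly for combining data sets and for invalid instruments.

Three lines of work are related. The first keeps the target fixed. Huber (1964) minimizes the worst-case variance when symmetry determines the target. Kitamura, Otsu, and Evdokimov (2013), Armstrong and Kolesár (2021), and Bonhomme and Weidner (2022) target the structural parameter under misspecification of order $n^{-1/2}$, where the Hall–Inoue terms vanish. Kang (2026) studies efficient weighting under global misspecification for a given GMM pseudo-true value.

The second line compares estimands by how precisely they can be estimated, as in Bickel and Lehmann (1975) and Crump, Hotz, Imbens, and Mitnik (2009). I adopt that viewpoint and optimize over every estimand that agrees with the model.

The third supplies the tools. The lower bound combines the one-dimensional submodels of Stein (1956) with the local asymptotic minimax theorem, and is related to the Hellinger modulus of Donoho and Liu (1991). The upper bound uses the extension formula of McShane (1934) and a multinomial approximation in the spirit of Chamberlain (1987). Matoušková (2000) treats a similar extension problem for lower semicontinuous metrics. The coefficient in Corollary 1 is akin to the statistical curvature of Efron (1975).

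Section 2 motivates the problem and Section 3 outlines the argument. Sections 4 and 5 give the definitions. Section 6 states the main results, Section 7 solves the examples, and Section 8 concludes. The Appendix contains all proofs.

## 2 Why We Care About Efficiency under Misspecification

Overidentifying restrictions are imposed to gain precision. Robust standard errors can take that gain away.

**Example: Combining Data Sets.** Following Imbens and Lancaster (1994), Lee (2014) estimates $EZ$ with the help of the outside information $EY=0$. Let $(Y,Z)$ be normal with unit variances and correlation $\rho$, and suppose that in fact $EY=\delta$. The conventional variance of two-step GMM is $1-\rho^2$. Lee shows that the actual variance is

$$(1-\rho^2)(1+\delta^2). \tag{2.1}$$

It is natural to blame the factor $1+\delta^2$ on the estimated weight matrix and to look for another estimator. At any single misspecified distribution the search succeeds trivially: one can make the pseudo-true value constant nearby, which gives asymptotic variance zero. The real question is whether the variance can be reduced over a whole class of distributions. Theorem 3 shows that the worst-case factor in (2.1) cannot be reduced at all.

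Some pseudo-true values have no economic interpretation. Allowing them makes the lower bounds stronger, because the bounds continue to hold under any further restriction on the estimand.

## 3 Outline of the Results

Let $T(P)$ be a pseudo-true value that can be estimated with standard error $s(P)/\sqrt n$. Consider a path of distributions $P_t$ with Fisher information $I_t$. The Cramér–Rao inequality suggests that $|dT(P_t)/dt|\le s(P_t)\sqrt{I_t}$.

Now suppose that both ends of the path are correctly specified, with true parameters $\tau(P_0)$ and $\tau(P_1)$. Integration gives

$$|\tau(P_1)-\tau(P_0)|\le\int_0^1 s(P_t)\sqrt{I_t}\,dt. \tag{3.1}$$

The choice of $T$ has dropped out. A path through misspecified distributions can be a shortcut between two correct ones, and (3.1) then forces the standard error up along the shortcut.

I prove (3.1) without assuming any regularity of $T$. I then prove the converse by constructing an estimator for any continuous $s$ that satisfies it. The remaining results follow by finding the best shortcuts.

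## 4 Estimators and Standard Errors

The observations $X_1,\dots,X_n$ are iid from $P$ on a sample space $\mathcal X$, and $\hat P_n$ is their empirical distribution. The moment function $g(x,\theta)$ has $L_g$ components, and $\theta\in\Theta\subset\mathbb R^{L_\theta}$. The model is

$$\mathcal M=\{Q: E_Qg(X,\theta)=0\text{ for some }\theta\in\Theta\}.$$

Where the solution is unique, write it as $\theta(Q)$. The parameter of interest is $\tau(Q)=e'\theta(Q)$ for a fixed vector $e\ne0$.

The one-step pseudo-true value $\theta_{(1)}(P)$ minimizes $\|E_Pg(X,\theta)\|$. The two-step value $\theta_{(2)}(P)$ uses the weight matrix $W=\{\mathrm{Var}_P\,g(X,\theta_{(1)})\}^{-1}$. Put $\tau_2=e'\theta_{(2)}$. With $g$ evaluated at $\theta_{(2)}$, define

$$\gamma=Eg,\quad \tilde g=g-\gamma,\quad G=E\,\partial_\theta g,\quad \Omega=E\tilde g\tilde g',\quad \lambda=W\gamma,$$

$$\Sigma=(G'\Omega^{-1}G)^{-1},\qquad \Pi=\Omega^{-1}-\Omega^{-1}G\Sigma G'\Omega^{-1}.$$

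The degree of misspecification is $\delta(P)=(\gamma'W\gamma)^{1/2}$. Its square is the limit of $J/n$, where $J$ is the overidentification statistic.

The *conventional* standard error, scaled by $\sqrt n$, is $s_C=(e'\Sigma e)^{1/2}$. The *Hall–Inoue* standard error $s_{HI}$ is the standard deviation of the influence function of $\tau_2$. It includes the effect of the first step on $W$. The two coincide on the model.

To describe their difference, let $v=\Sigma e$, $a=\Omega^{-1}Gv$, and $\psi=-a'\tilde g$. Let $\dot g$ and $\ddot g$ be the first two derivatives of $u\mapsto g(X,\theta_{(2)}+uv)$ at zero. Lemma 5 shows that

$$s_{HI}^2=s_C^2-2\lambda'b+O(\delta^2),\qquad b=E\big[\ddot g+2\psi\dot g+(\psi^2-a'\dot g)\tilde g\big]. \tag{4.1}$$

## 5 Misspecification-Robust Procedures

Let $\mathcal P$ be the class of distributions that the researcher considers possible. Assume that $\mathcal M_0=\mathcal M\cap\mathcal P$ is nonempty and that $\theta(Q)$ is unique on it. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha/2)$. I scale the Hellinger distance as

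$$h(P,P')=2\Big\{\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\Big\}^{1/2}.$$

A *procedure* consists of an arbitrary function $T:\mathcal P\to\mathbb R$ and a sequence of data-dependent intervals $C_n$. It is *valid* if

$$\liminf_{n\to\infty}P_n^{\,n}\{T(P_n)\in C_n\}\ge1-\alpha \tag{5.1}$$

whenever $P,P_n\in\mathcal P$ and $\sqrt n\,h(P_n,P)$ is bounded. This is weaker than uniform coverage. A valid procedure is *robust* if $T=\tau$ on $\mathcal M_0$.

The standard error implied by the length $|C_n|$ is

$$\mathrm{se}(P)=\inf\big\{c:\ P^n(\sqrt n\,|C_n|>2zc)\to0\big\}.$$

For an interval $\hat\tau\pm z\hat\sigma/\sqrt n$, this is the probability limit of $\hat\sigma$. The same is true if $z$ is replaced by a bootstrap critical value that converges to $z$.

Let $s>0$ be an $h$-continuous benchmark on $\mathcal P$, such as $s_C$. The smallest worst-case inflation of the benchmark is

$$R(\mathcal P,s)=\inf_{\text{robust procedures}}\ \sup_{P\in\mathcal P}\frac{\mathrm{se}(P)}{s(P)}.$$

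A *path* is an $h$-Lipschitz map $t\mapsto P_t$ on a compact interval. Its speed $|\dot P_t|=\lim_{u\to0}h(P_{t+u},P_t)/|u|$ exists almost everywhere and is the square root of the Fisher information. Its *$s$-cost* is $\int s(P_t)|\dot P_t|\,dt$. Let $D_s(Q,Q')$ be the infimum of the $s$-cost over paths in $\mathcal P$ from $Q$ to $Q'$, with $\inf\emptyset=\infty$. The bound is

$$\Lambda(\mathcal P,s)=\sup_{Q\ne Q'\in\mathcal M_0}\frac{|\tau(Q)-\tau(Q')|}{D_s(Q,Q')}. \tag{5.2}$$

## 6 Main Results

### 6.1 Assumptions

Let $\Delta$ be the set of all distributions on $\mathcal X$. From here on, topological terms refer to weak convergence in $\Delta$.

**Assumption 1.** $\mathcal X$ is a compact metric space and $\Theta$ is compact. The function $g$ and its first three derivatives in $\theta$ are jointly continuous, for $\theta$ in a neighborhood of $\Theta$.

**Assumption 2.** $\mathcal P$ is closed, and $s$ is positive and continuous on it. At each $Q\in\mathcal M_0$, $\theta(Q)$ is unique and interior, $G$ has full column rank, and $\Omega$ is nonsingular.

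**Assumption 3.** Each $Q\in\mathcal M_0$ is a limit of correctly specified distributions in the interior of $\mathcal P$.

Assumption 2 imposes regularity only where the model is correct. The class may contain distributions at which the GMM criterion has several minima or a singular Hessian. Assumption 3 says that $\mathcal P$ adds no equality restrictions to the model.

The last assumption is used only in Corollary 1.

**Assumption 4.** $L_g>L_\theta$. For each $\theta$ and all linearly independent $a,\nu\in\mathbb R^{L_g}$, the function $(a'g)^2(\nu'g)$ on $\mathcal X$ is not a linear combination of a constant and the entries of $g$, $\partial_\theta g$, $\partial^2_\theta g$, $g\otimes g$, and $g\otimes\partial_\theta g$.

If $\mathcal X$ contains a Euclidean open set, this holds in the example of Section 2 and in every overidentified linear or nonlinear instrumental variables regression with an additive error. In a regression, the first function is cubic in the outcome and the others are at most quadratic.

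### 6.2 The Efficiency Bound

**Theorem 1.**

*(a) In the setting of Section 5, with no further assumptions, $R(\mathcal P,s)\ge\Lambda(\mathcal P,s)$.*

*(b) Under Assumptions 1–3,*

$$R(\mathcal P,s)=\Lambda(\mathcal P,s)<\infty.$$

*More precisely, for every $c>\Lambda(\mathcal P,s)$ there is a functional $T$, equal to $\tau_2$ on a neighborhood of $\mathcal M_0$, such that $T(\hat P_n)$ is asymptotically linear uniformly over $\mathcal P$, with asymptotic standard deviation at most $c\,s(P)$.*

Because the benchmark is arbitrary, the theorem describes every attainable pattern of precision. A continuous function $s$ can be attained within a factor $1+\epsilon$, for every $\epsilon>0$, if and only if (3.1) holds on all paths in $\mathcal P$ with correctly specified ends.

Part (b) also shows that approaching the bound costs nothing under correct specification. There the estimator equals two-step GMM with probability tending to one.

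### 6.3 Necessity of the Hall–Inoue Correction

Let $U$ be the closed neighborhood of $\mathcal M_0$ given by Lemma 2, on which GMM is regular. Put

$$\mathcal P_d=\{P\in\mathcal P\cap U:\delta(P)\le d\}.$$

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that, uniformly on $\mathcal P\cap U$,*

$$s/s_{HI}=1+\lambda'\zeta+o(\delta) \tag{6.1}$$

*for a continuous vector function $\zeta$. Put $\kappa=\max_{\mathcal M_0}(\zeta'\Pi\zeta)^{1/2}$. Then, as $d\to0$,*

$$R(\mathcal P_d,s)=1+\kappa d+o(d),$$

*and two-step GMM with the Hall–Inoue standard error attains this value up to $o(d)$. In particular, if some robust procedure has $\mathrm{se}\le s$, then $s=s_{HI}+o(\delta)$.*

By (4.1), the conventional standard error satisfies (6.1) with $\zeta=b/s_C^2$.

**Corollary 1.** *Under Assumptions 1–4,*

$$\kappa_C=\max_{\mathcal M_0}\,(b'\Pi b)^{1/2}/s_C^2>0.$$

*For every $d>0$, no robust procedure on $\mathcal P_d$ has $\mathrm{se}\le s_C$. Whatever its center and its pseudo-true value, an interval of conventional length has worst-case asymptotic coverage on $\mathcal P_d$ of at most*

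$$1-\alpha-2z\Phi'(z)\kappa_Cd+o(d).$$

This covers recentered bootstrap intervals whose critical values converge to $z$. The failure that Lee (2014) documents for them cannot be repaired by changing the estimator.

In the example of Section 2, let $\varepsilon$ be the residual from the regression of $Z$ on $Y$. On the model,

$$(b'\Pi b)^{1/2}/s_C^2=\frac{|E\varepsilon^2Y|}{E\varepsilon^2\;\mathrm{sd}(Y)}.$$

This equals $1.5$ in Lee's log-normal design. That design is unbounded, so it serves only as an illustration. At $d=0.3$ the expansion suggests an inflation of $1.45$, and hence coverage of $0.74$ for a nominal 90% interval. For $EY=-0.3$ and $n=1000$, Lee reports $0.716$ for the conventional interval and $0.755$ for the Hall–Horowitz interval.

## 7 Examples

In the next two examples the first-order term vanishes and the bound can be computed exactly. They use the lower bound, which does not need bounded data, together with explicit estimators.

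### 7.1 Example 1: Combining Data Sets

Let $g=(Y',Z-\theta)'$ with $Y\in\mathbb R^k$ and $\tau=\theta\in\mathbb R$. Then $\tau_2$ is the intercept in the linear projection of $Z$ on $Y$. With $\varepsilon$ the projection residual,

$$s_C^2=E\varepsilon^2,\qquad \delta^2=(EY)'\,\mathrm{Var}(Y)^{-1}EY.$$

Let $\mathcal H_d$ be the class of distributions such that:

- the covariance matrix of $(Y,Z)$ is nonsingular, and $\delta\le d$;
- $E[\varepsilon^2\mid Y]$ is constant;
- the standardized vector has eighth moment at most a fixed constant, no smaller than the Gaussian value.

**Theorem 3.** *For every $d\ge0$, $R(\mathcal H_d,s_C)=\sqrt{1+d^2}$. Two-step GMM with the Hall–Inoue standard error attains this value. The lower bound already holds on the Gaussian members of $\mathcal H_d$.*

Thus the factor in Lee's formula (2.1) is an efficiency bound, and efficient weighting is exactly minimax at every degree of misspecification.

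### 7.2 Example 2: Invalid Instrumental Variables

Let $(y,x,\mathbf z)$ be centered Gaussian with nonsingular covariance matrix, where $\mathbf z\in\mathbb R^k$ and $k\ge2$. Let $g=\mathbf z(y-\beta x)$. Write $\rho_1\ge\rho_2$ for the canonical correlations between $(y,x)$ and $\mathbf z$. Allowing $\beta=\infty$, the model is correct exactly when $\rho_2=0$. For $r\in[0,1)$, let $\mathcal G_r$ be the class with $\rho_1>0$ and $\rho_2\le r\rho_1$. The constant $r$ bounds the invalidity of the instruments relative to their strength.

As in Anderson, Stein, and Zaman (1985) and Chamberlain (2007), who study correctly specified models, I treat the parameter as a direction. The definitions of Section 5 change in two ways. The estimand $T$ takes values in the projective line. The set $C_n$ is an arc, whose length at $P$ is the angle swept out in $L^2(P)$ by the residual $y-\beta x$. On this scale the efficient standard error under correct specification is $1/\rho_1$.

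**Theorem 4.** *For every $r\in[0,1)$,*

$$R(\mathcal G_r,1/\rho_1)=\frac{\sqrt{1+r^2}}{1-r^2}.$$

*The limited information maximum likelihood (LIML) estimator with its misspecification-robust standard error attains this value.*

The variance of LIML is known to explode as $\rho_2$ approaches $\rho_1$. On this scale and class, every other estimator has a worst case at least as bad.

## 8 Conclusion

Efficiency remains a meaningful criterion under misspecification, even though the estimand depends on the estimator. Agreement with the true parameter on the model is enough to determine a sharp bound. The bound shows that the Hall–Inoue correction belongs to the inference problem itself, and it gives a minimax justification for efficient weighting.

The general attainment result and the expansion in Theorem 2 are proved for bounded data and a scalar parameter of interest. The construction in Theorem 1(b) establishes existence and is not a practical algorithm. Joint confidence regions and dependent data are left open.

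## Appendix: Lemmas and Proofs

Let $\mathrm{dist}$ denote the bounded Lipschitz metric on $\Delta$, so that $\mathrm{dist}\le h$. Under Assumption 1, $\Delta$ is compact. Write $\|\cdot\|_P$ for the $L^2(P)$ norm.

Call a continuous functional $F$ on an open subset of $\Delta$ *smooth* if it has a mean-zero influence function $\nabla F_P(x)$, jointly continuous in $(x,P)$, such that

$$\sqrt n\{F(\hat P_n)-F(P)\}=n^{-1/2}\sum_i\nabla F_P(X_i)+o_p(1)$$

uniformly on compact sets. By the delta method, continuously differentiable functions of smooth functionals are smooth and obey the chain rule.

### A.1 Proof of Theorem 1

Part (a) follows from Lemma 1, applied to paths with both ends in $\mathcal M_0$.

For part (b), extend $s$ to a positive continuous function on $\Delta$. The Hall–Inoue interval is valid for $\tau_2$ on $U$ by Lemma 2. Hence Lemma 1 gives, for every path in $U$,

$$|\tau_2(P_1)-\tau_2(P_0)|\le\int s_{HI}(P_t)|\dot P_t|\,dt. \tag{A.1}$$

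Paths from $\mathcal M_0$ that leave $U$ have cost bounded away from zero, and $\tau$ is bounded. Together with (A.1), this shows $\Lambda<\infty$.

Fix $\Lambda<c_1<c_2<c$. By Lemma 3, $s_{HI}=s_C\le\Lambda s$ on $\mathcal M_0$. Shrink $U$ so that $s_{HI}\le c_1s$ on $U$.

*Step 1: Replace the constraint on paths by a penalty.* Define

$$s_j(P)=s(P)+j\,\mathrm{dist}(P,\mathcal P),\qquad \mathcal M_j=\{Q\in\mathcal M:\mathrm{dist}(Q,\mathcal M_0)\le1/j\}.$$

For large $j$, $\mathcal M_j$ is a compact subset of $U$. Let $D^j$ be the infimum of the $s_j$-cost over paths anywhere in $\Delta$. I claim that, for some such $j$,

$$|\tau(Q)-\tau(Q')|\le c_1D^j(Q,Q')\quad\text{for all }Q,Q'\in\mathcal M_j. \tag{A.2}$$

Otherwise, for each large $j$ there is a path between points $Q_j,Q_j'\in\mathcal M_j$ whose $s_j$-cost is less than $|\tau(Q_j)-\tau(Q_j')|/c_1$. By (A.1) this path leaves $U$. Its cost is therefore bounded away from zero, and so is $|\tau(Q_j)-\tau(Q_j')|$.

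Lemma 4 gives a limit path $P_t$ between points $Q,Q'\in\mathcal M_0$ with $\tau(Q)\ne\tau(Q')$. Its $s_j$-cost is at most $|\tau(Q)-\tau(Q')|/c_1$ for every $j$. Hence $\int\mathrm{dist}(P_t,\mathcal P)|\dot P_t|\,dt=0$. The Lipschitz function $\mathrm{dist}(P_t,\mathcal P)^2$ then has derivative zero almost everywhere, so the path lies in $\mathcal P$. This implies $\Lambda\ge c_1$, a contradiction.

Fix $j$ satisfying (A.2), and write $w=s_j$ and $D=D^j$.

*Step 2: Construct an approximate extension that depends on finitely many means.* I show that for every $\eta>0$ there is a smooth functional $T_1$ on $\Delta$ with

$$\|\nabla T_1\|_P\le c_2w(P)\ \text{ on }\Delta,\qquad |T_1-\tau|\le\eta\ \text{ on }\mathcal M_j. \tag{A.3}$$

Choose distinct points $x_1,\dots,x_m$ and strictly positive continuous functions $k_1,\dots,k_m$ that sum to one. Let $KP$ put mass $E_Pk_l$ on $x_l$. By mixing a fine partition of unity with a small uniform weight, we can make $\sup_P\mathrm{dist}(KP,P)$ arbitrarily small. For a distribution $p$ on these points, define

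$$\Gamma_0(p)=\inf_{Q\in\mathcal M_j}\{\tau(Q)+c_1D(KQ,p)\}.$$

Clearly $\Gamma_0(KQ)\le\tau(Q)$ on $\mathcal M_j$. By Lemma 4, $D$ is jointly lower semicontinuous. Compactness and (A.2) therefore imply that, for fine enough $K$,

$$\tau(Q')+c_1D(KQ',KQ)\ge\tau(Q)-\eta/2\quad\text{for all }Q,Q'\in\mathcal M_j.$$

Thus $|\Gamma_0(KQ)-\tau(Q)|\le\eta/2$.

The function $\Gamma_0$ is $c_1$-Lipschitz for $D$, and hence locally Lipschitz in the open simplex. Regard its gradient, where it exists, as a function of the index $l$. The standard deviation of this function under $p$ is the largest derivative of $\Gamma_0$ along a segment of unit speed at $p$. It is therefore at most $c_1w(p)$.

The set $K\Delta$ is a compact subset of the open simplex. Fix $c'\in(c_1,c_2)$ and convolve $\Gamma_0$ with a sufficiently narrow smooth kernel. Convolution averages nearby gradients. We obtain a $C^\infty$ function $\Gamma$ that, on $K\Delta$, is within $\eta/2$ of $\Gamma_0$ and has a gradient with standard deviation at most $c'w(p)$.

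Set $T_1(P)=\Gamma(KP)$. Up to centering, its influence function is $\sum_lk_l(x)\,\partial_l\Gamma(KP)$. This is a conditional expectation of the gradient, so

$$\|\nabla T_1\|_P\le c'w(KP)\le c_2w(P).$$

The last inequality holds for fine $K$ by uniform continuity. This proves (A.3).

*Step 3: Join the extension to GMM.* The compact sets $\mathcal P_d$ decrease to $\mathcal M_0$. Choose $d_1>0$ so that $\mathcal P_{d_1}$ lies in the interior of $U$ and the distribution $Q_P$ of Lemma 2(c) lies in $\mathcal M_j$ for every $P\in\mathcal P_{d_1}$.

The segment from $P$ to $Q_P$ has length $O(\delta)$, and $\tau(Q_P)=\tau_2(P)$. Also, $\delta$ is the norm of the smooth vector $W^{1/2}\gamma$. Hence, on $\mathcal P_{d_1}$,

$$|T_1-\tau_2|\le C\delta+\eta,\qquad \|\nabla\delta\|_P\le C\ \text{ where }\delta>0,$$

with a constant $C$ that does not depend on $\eta$.

Fix $\epsilon>0$. Since $\int_0^1du/u=\infty$, there are $d_0>0$ and a $C^\infty$ function $\chi$ with values in $[0,1]$ such that

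$$\chi=0\text{ on }[0,d_0],\qquad \chi=1\text{ on }[d_1/2,\infty),\qquad |u\chi'(u)|\le\epsilon.$$

Now take $\eta=d_0$ in Step 2. Define

$$T=\tau_2+\chi(\delta)(T_1-\tau_2)\ \text{ on }U,\qquad T=T_1\ \text{ off }U.$$

At points of $\mathcal P$ on the boundary of $U$ we have $\delta>d_1$. So $T$ is smooth on a neighborhood of $\mathcal P$, and it equals $\tau_2$ near $\mathcal M_0$. Since $w=s$ on $\mathcal P$, the chain rule gives

$$\|\nabla T\|_P\le(1-\chi)c_1s+\chi c_2s+\epsilon C(C+1)\le c\,s\quad\text{on }\mathcal P,$$

once $\epsilon$ is small.

Finally, use the interval $T(\hat P_n)\pm z\max\{\|\nabla T\|_{\hat P_n},\epsilon'\}/\sqrt n$, where $0<\epsilon'<c\min s$. The influence functions are uniformly bounded, so the Lindeberg theorem gives uniform asymptotic coverage of at least $1-\alpha$. The procedure is robust and has $\mathrm{se}\le cs$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

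*Upper bound.* If $G'\nu=0$, then $\nu=\Pi\Omega\nu$. Since $\Pi\Omega\Pi=\Pi$, the Cauchy–Schwarz inequality gives

$$(\nu'\zeta)^2\le(\nu'\Omega\nu)(\zeta'\Pi\zeta). \tag{A.4}$$

The GMM first-order condition is $G'\lambda=0$, and Lemma 2(c) gives $\lambda'\Omega\lambda=\delta^2\{1+O(\delta)\}$. Since $\mathcal P_d$ decreases to $\mathcal M_0$, (6.1) and (A.4) yield

$$\sup_{\mathcal P_d}s_{HI}/s\le1+\kappa d+o(d).$$

*Lower bound.* If $\kappa=0$, Lemma 3 gives $\Lambda(\mathcal P_d,s)\ge1$, which suffices. Otherwise take $Q\in\mathcal M_0$ in the interior of $\mathcal P$ with $\kappa_Q=(\zeta'\Pi\zeta)^{1/2}>0$. Define the fixed function

$$f(x)=-\zeta(Q)'\Pi(Q)\,g(x,\theta(Q))/\kappa_Q.$$

Let $Q_t$, $0\le t\le t_0$, be the path of Lemma 3. Fix a small $\epsilon>0$. Let $\omega$ be a $C^1$ function with values in $[0,1-\epsilon]$ that vanishes at $0$ and $t_0$. Set

$$dP_t\propto\exp\{d\,\omega(t)f\}\,dQ_t.$$

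Both ends of this path are correctly specified.

On the model, the influence function of $\lambda$ is $\Pi g$. By Lemma 2(b),

$$\lambda(P_t)=d\,\omega(t)\,\Pi(Q_t)\,\mathrm{Cov}_{Q_t}(g,f)+O(d^2).$$

At $t=0$, the vector $\Pi\,\mathrm{Cov}(g,f)=-\Pi\zeta/\kappa_Q$ has unit $\Omega$-norm, and its inner product with $\zeta$ is $-\kappa_Q$. Choose $t_0$ small, depending on $\epsilon$. Then, for any such $\omega$ and all small $d$, the path lies in $\mathcal P_d$ and

$$s(P_t)/s_{HI}(P_t)\le1-d\,\omega(t)(\kappa_Q-\epsilon)+o(d)\quad\text{uniformly in }t. \tag{A.5}$$

Let $S_t$ be the score of $P_t$, and let $V_t=\nabla\tau_2/s_{HI}$ at $P_t$. Both differ from the score of $Q_t$ by $O(d)$ in the supremum norm. In $L^2(P_t)$, $V_t$ is a unit vector, so

$$\|S_t\|^2-\langle V_t,S_t\rangle^2\le\|S_t-V_t\|^2=O(d^2).$$

Since $|\dot P_t|=\|S_t\|=1+O(d)$, it follows that $\langle V_t,S_t\rangle=|\dot P_t|+O(d^2)$. Therefore

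$$\tau(Q_{t_0})-\tau(Q)=\int s_{HI}(P_t)\langle V_t,S_t\rangle\,dt=\int s_{HI}(P_t)|\dot P_t|\,dt+O(d^2).$$

Dividing by the $s$-cost and using (A.5),

$$\Lambda(\mathcal P_d,s)\ge1+d(\kappa_Q-\epsilon)\frac{\int\omega(t)s_C(Q_t)\,dt}{\int s_C(Q_t)\,dt}+o(d).$$

We can choose $\omega$ so that the fraction exceeds $1-2\epsilon$. By Assumption 3, $\kappa_Q$ can be taken arbitrarily close to $\kappa$. Theorem 1(a) completes the lower bound.

If a robust procedure has $\mathrm{se}\le s$, then $R(\mathcal P_d,s)\le1$ for all small $d$, so $\kappa=0$. Then (A.4) gives $\lambda'\zeta=o(\delta)$, which is the last claim. ∎

*Proof of Corollary 1.* Take a point of $\mathcal M_0$ interior to $\mathcal P$, mix in a small amount of a distribution with full support, and apply Lemma 2(c). This gives a point $Q\in\mathcal M_0$, interior to $\mathcal P$, with full support.

Choose $\nu\ne0$ with $G'\nu=0$. Since $G'a=e$, the vectors $a$ and $\nu$ are linearly independent. Let $f$ be the $L^2(Q)$ residual of $(a'g)^2(\nu'g)$ on the functions listed in Assumption 4, evaluated at $\theta(Q)$. Then $f$ is bounded and $E_Qf^2>0$.

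For small $\epsilon$, the distribution $(1+\epsilon f)Q$ lies in $\mathcal M_0$ and has the same $\theta$, $G$, and $\Omega$ as $Q$. The only term of $b$ that changes is $E\psi^2g$, and $\nu'b$ changes by $\epsilon E_Qf^2$. Hence $\nu'b\ne0$ at one of the two distributions, and (A.4) gives $\kappa_C>0$. Theorem 2 now rules out $\mathrm{se}\le s_C$.

Suppose that intervals with $\sqrt n|C_n|\to_p2zs_C$ are robust at level $1-\alpha'>1/2$. Theorem 1(a) at that level gives $1-\alpha'\le2\Phi(z/\Lambda)-1$. Insert $\Lambda\ge1+\kappa_Cd+o(d)$. ∎

### A.3 Proof of Theorem 3

*Upper bound.* Normalize $\mathrm{Var}(Y)=I$ and $E\varepsilon^2=1$. The estimation error of the least squares intercept is

$$n^{-1}\sum_i\varepsilon_i\{1-(EY)'(Y_i-EY)\}+O_p(n^{-1}),$$

uniformly over $\mathcal H_d$. Since $E[\varepsilon^2\mid Y]=1$, each summand has variance $1+\delta^2$. The moment bound gives a uniform central limit theorem and uniform consistency of the plug-in variance. The Hall–Inoue interval is therefore robust, with $\mathrm{se}/s_C\le\sqrt{1+d^2}$.

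*Lower bound.* Let $Y_1\sim N(m,1)$, let the other components of $Y$ be independent standard normal, and let $Z\mid Y\sim N(a_0+a_1Y_1,1)$. Then $s_C=1$ and $\delta=|m|$, and $\tau=a_0$ when $m=0$. The squared speed of a path in this family is

$$\dot m^2+(\dot a_0+m\dot a_1)^2+\dot a_1^2.$$

Start at $(m,a_0,a_1)=(0,0,0)$ and proceed in three stages.

1. Raise $m$ to $d$. The cost is $d$.
2. Follow $a_0=(1+d^2)t$ and $a_1=-td$ for $0\le t\le t_1$. The cost is $t_1\sqrt{1+d^2}$.
3. Lower $m$ to zero. The cost is $d$.

The parameter has increased by $(1+d^2)t_1$. By Lemma 1,

$$R\ge\frac{(1+d^2)t_1}{2d+t_1\sqrt{1+d^2}}.$$

Let $t_1\to\infty$. ∎

### A.4 Proof of Theorem 4

*Upper bound.* Let $(w_1,z_1)$ and $(w_2,z_2)$ be the canonical pairs, with unit variances and correlations $\rho_1$ and $\rho_2$. The pairs are independent, and the population LIML residual is proportional to $w_2$. First-order perturbation of this simple generalized eigenvector shows that the angular error has influence function

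$$\pm\frac{\rho_1z_1w_2+\rho_2w_1z_2-\rho_1\rho_2z_1z_2-\rho_2^2w_1w_2}{\rho_1^2-\rho_2^2}.$$

Its variance, as in Anderson (1999), is

$$\frac{(1-\rho_2^2)(\rho_1^2+\rho_2^2-2\rho_1^2\rho_2^2)}{(\rho_1^2-\rho_2^2)^2}\le\frac1{\rho_1^2}\cdot\frac{1+r^2}{(1-r^2)^2}.$$

The estimator is a smooth function of the sample covariance matrix, so its delta-method interval satisfies (5.1).

*Lower bound.* Let $O(t)$ be the $2\times2$ rotation through angle $t$. Fix $\rho\in(0,1)$ and put $q=2r/(1+r^2)$. For $(t,u)\in\mathbb R\times[0,r]$, let $P_{t,u}$ have $\mathrm{Var}(y,x)=I$, $\mathrm{Var}(\mathbf z)=I$, and cross-covariance

$$A_{t,u}=\rho\,O(t)\,\mathrm{diag}(1,u)\,O(qt)',$$

padded with zeros. On this family $\rho_1=\rho$, and the angle is the usual one on $\mathbb R/\pi\mathbb Z$. The joint covariance matrix $B$ has smallest eigenvalue $1-\rho$. The speed of a path is therefore

$$\big\{\tfrac12\mathrm{tr}\big[(B^{-1}\dot B)^2\big]\big\}^{1/2}\le\|\dot A\|_F/(1-\rho),$$

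where $\|\cdot\|_F$ is the Frobenius norm. Moreover $\|\partial_uA\|_F=\rho$, and at $u=r$,

$$\|\partial_tA\|_F^2=\rho^2\{(q-r)^2+(1-qr)^2\}=\rho^2\frac{(1-r^2)^2}{1+r^2}.$$

Suppose that a robust procedure has $\mathrm{se}\le c/\rho_1$. By Lemma 1, $T(P_{t,u})$ is continuous on the strip $\mathbb R\times[0,r]$. The strip is simply connected, so $T$ has a continuous real-valued lift. On the edge $u=0$ the model is correct, and the lift equals $t$ plus a constant.

Apply Lemma 1 to the lift along $(0,0)\to(0,r)\to(t_1,r)\to(t_1,0)$. This gives

$$t_1\le\frac{c}{1-\rho}\Big\{2r+t_1\frac{1-r^2}{\sqrt{1+r^2}}\Big\}.$$

Let $t_1\to\infty$ and then $\rho\to0$. ∎

### A.5 Lemmas

**Lemma 1.** *Let $P_t$, $0\le t\le1$, be a path in $\mathcal P$ along which $s$ is continuous. If a valid procedure has $\mathrm{se}\le cs$, then*

$$|T(P_1)-T(P_0)|\le c\int_0^1s(P_t)|\dot P_t|\,dt.$$

*If $T$ takes values in a circle with a fixed arc length, then $T(P_t)$ is continuous and the inequality holds for its lift.*

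*Proof.* Write $F(t)=T(P_t)$ and $\bar s=\max_ts(P_t)$, and let $\ell$ be the Lipschitz constant of the path. The total variation distance between $P^n$ and $P'^{\,n}$ is at most $\sqrt n\,h(P,P')/2$.

I first show that $F$ is Lipschitz. Choose $\epsilon>0$ with $\epsilon\ell/2<1-2\alpha$. Fix $t$, let $t_m\to t$ with $t_m\neq t$, and put $n_m=\lfloor\epsilon^2/(t_m-t)^2\rfloor$. Passing to a subsequence, assume that $n_m$ is strictly increasing.

By (5.1) and the total variation bound, with $P_t^{n_m}$-probability bounded away from zero, $C_{n_m}$ contains both $F(t)$ and $F(t_m)$ and has length at most $2z(c\bar s+1)/\sqrt{n_m}$. Thus

$$\limsup_{u\to t}\frac{|F(u)-F(t)|}{|u-t|}\le\frac{2z(c\bar s+1)}{\epsilon}$$

at every $t$, so $F$ is Lipschitz.

The path is separable for $h$, so it is dominated by a probability measure $\mu$. The map $t\mapsto\xi_t=(dP_t/d\mu)^{1/2}$ is Lipschitz into the Hilbert space $L^2(\mu)$, and hence differentiable almost everywhere.

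Fix an interior $t$ at which both $\xi$ and $F$ are differentiable. On $\{\xi_t=0\}$ the right difference quotients are nonnegative and the left ones are nonpositive, so $\dot\xi_t=0$ there. The path is therefore differentiable in quadratic mean at $t$, with information $I_t=4\|\dot\xi_t\|^2=|\dot P_t|^2$.

Let $c'>cs(P_t)$, and let $M_n$ be the midpoint of $C_n$. Contiguity and (5.1) give, for every $u$,

$$\limsup_nP^n_{t+u/\sqrt n}\big\{\sqrt n\,|M_n-F(t+u/\sqrt n)|>zc'\big\}\le\alpha.$$

Suppose $I_t>0$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) applies to any estimator of a differentiable parameter in such a family. It states that, for a bowl-shaped loss, the supremum over finite sets of values $u$ of the lower limit of the maximum risk is at least the risk of $N(0,F'(t)^2/I_t)$. The loss $1\{|x|>zc'\}$ gives $|F'(t)|\le c'\sqrt{I_t}$.

If $I_t=0$, the total variation distance between $P_t^n$ and $P^n_{t+u/\sqrt n}$ tends to zero. The two-point argument above then gives $|uF'(t)|\le2zc'$ for all $u$, so $F'(t)=0$.

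Hence $|F'(t)|\le cs(P_t)|\dot P_t|$ almost everywhere, and integration proves the claim.

On a circle, the first argument applies to the arc distance. The second applies to a lift of $F$, with $M_n$ lifted to the point nearest $F(t)$. ∎

**Lemma 2.** *Under Assumptions 1–2, $\mathcal M_0$ has a closed neighborhood $U$ with the following properties.*

*(a) On an open set containing $U$, the functionals $\theta_{(1)},\theta_{(2)},\gamma,W,\lambda$ are uniquely defined and smooth, $G$ has full rank, $\Omega$ is nonsingular, and $s_{HI}>0$.*

*(b) For each such functional $F$, $dF(P_t)/dt=E_{P_t}[\nabla F\,S_t]$ along curves whose log density is $C^1$ in the supremum norm, with score $S_t$. Multiplying $P\in U$ by a density $1+O(\epsilon)$ changes $F$ and $\nabla F$ by $O(\epsilon)$, uniformly.*

*(c) For $P\in U$ with $\delta(P)$ small, $dQ_P=(1-\gamma'\Omega^{-1}\tilde g)\,dP$ defines a correctly specified distribution with parameter $\theta_{(2)}(P)$. Moreover $\theta_{(1)}-\theta_{(2)}=O(\delta)$ and $W-\Omega^{-1}=O(\delta)$.*

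*Proof.* The functions $E_Pg(X,\cdot)$ and $E_Pg(X,\cdot)g(X,\cdot)'$ depend continuously on $P$ in the $C^3$ norm. In particular, $\mathcal M$ is closed and $\mathcal M_0$ is compact.

At $Q\in\mathcal M_0$, each GMM criterion has a unique interior minimizer with positive definite Hessian. These properties persist under small $C^2$ perturbations. Near $\mathcal M_0$, the minimizers are therefore given by the implicit function theorem applied to the first-order conditions.

The resulting influence functions, displayed for $\tau_2$ in (A.6), are $C^1$ functions of $\theta_{(1)}$, $\theta_{(2)}$, and finitely many moments of bounded functions. This gives their continuity and part (b). Since $\mathrm{dist}(\hat P_n,P)\to_p0$ uniformly in $P$, the usual Taylor expansion of the sample first-order conditions (Hall and Inoue, 2003) holds uniformly. This gives part (a).

In part (c), the density is $1+O(\delta)$, and $E_{Q_P}g(X,\theta_{(2)}(P))=\gamma-\gamma=0$. Thus $\theta_{(1)}(Q_P)=\theta_{(2)}(P)$, and the remaining claims follow from (b). ∎

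**Lemma 3.** *Let Assumptions 1–2 hold. From each $Q\in\mathcal M_0$ there starts a path $Q_t\in\mathcal M$ whose log density is $C^1$ in the supremum norm, with score $\nabla\tau_2/s_C$. If Assumption 3 also holds, then $s_C\le\Lambda(\mathcal P,s)\,s$ on $\mathcal M_0$.*

*Proof.* For a continuous function $f$ on $\mathcal X$ and a value $\theta$, compute $\tilde g,G,\Omega,v,a,s_C$ at $\theta$ under the distribution proportional to $e^f\,dQ$. The differential equation

$$\dot f=-a'\tilde g/s_C,\qquad \dot\theta=v/s_C,\qquad (f_0,\theta_0)=(0,\theta(Q)),$$

has a locally Lipschitz right side on $C(\mathcal X)\times\mathbb R^{L_\theta}$, and hence a local solution. Along it,

$$\frac{d}{dt}E_{Q_t}g(X,\theta_t)=(Gv-\Omega a)/s_C=0.$$

So $Q_t\in\mathcal M$, and $-a'\tilde g=\nabla\tau_2$ there. The path has unit speed, and $d\tau(Q_t)/dt=s_C(Q_t)$.

If $Q$ is interior to $\mathcal P$, short pieces of this path show that $\Lambda\ge s_C(Q)/s(Q)$. Assumption 3 and continuity extend the inequality to all of $\mathcal M_0$. ∎

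**Lemma 4.** *Let $\mathcal X$ be compact, and let $w_1\le w_2\le\cdots$ be positive continuous functions on $\Delta$. Suppose that the $m$th path in a sequence has $w_m$-cost at most $B_m$, where $B_m\to B<\infty$. Then, along a subsequence, the endpoints converge to those of a path whose $w_j$-cost is at most $B$ for every $j$.*

*Proof.* The distance $h$ is jointly lower semicontinuous, because

$$\int\sqrt{dP\,dP'}=\inf_f\tfrac12\{E_Pf+E_{P'}(1/f)\},$$

where the infimum is over positive continuous $f$.

Since $\min w_1>0$, the paths have bounded lengths. Parametrized on $[0,1]$ at constant speed, they are uniformly Lipschitz for $h$, and hence for $\mathrm{dist}$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly in $\mathrm{dist}$. The limit is $h$-Lipschitz by lower semicontinuity.

The $w_j$-cost of a path is the supremum, over partitions, of

$$\sum_i\Big\{\min_{t_{i-1}\le t\le t_i}w_j(P_t)\Big\}\,h(P_{t_{i-1}},P_{t_i}).$$

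Each sum is lower semicontinuous under this convergence, so the cost is too. Since $w_j\le w_m$ for $m\ge j$, the claim follows. ∎

**Lemma 5.** *Under Assumptions 1–2, expansion (4.1) holds uniformly on $U$.*

*Proof.* Put $B=\sum_l\lambda_lE\,\partial_\theta^2g_l$ and $\Omega_1=W^{-1}$. Differentiating $G'W\gamma=0$ gives

$$\nabla\tau_2=-e'(G'WG+B)^{-1}\big\{G'W\tilde g+(\partial_\theta g-G)'\lambda-G'W(\nabla\Omega_1)\lambda\big\}. \tag{A.6}$$

Let $\psi_0=-e'(G'WG)^{-1}G'W\tilde g$. Its variance is a smooth function of $W$ that is minimized at $\Omega^{-1}$. By Lemma 2(c), $E\psi_0^2=s_C^2+O(\delta^2)$ and $\psi_0=\psi+O(\delta)$. Expanding (A.6),

$$\nabla\tau_2-\psi_0=v'B\Sigma G'\Omega^{-1}\tilde g-\lambda'(\dot g-E\dot g)+a'(\nabla\Omega_1)\lambda+O(\delta^2). \tag{A.7}$$

Write $\partial_\theta\Omega[u]$ for the derivative of $\mathrm{Var}_P\,g(X,\theta)$ in direction $u$. Then

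$$\nabla\Omega_1=\tilde g\tilde g'-\Omega+\partial_\theta\Omega[\nabla\theta_{(1)}]+O(\delta),\qquad \nabla\theta_{(1)}=-(G'G)^{-1}G'\tilde g+O(\delta).$$

We have $E\psi\tilde g=-Gv$, so $E\psi\nabla\theta_{(1)}=v+O(\delta)$. Also $\partial_\theta\Omega[v]=E(\dot g\tilde g'+\tilde g\dot g')$. Up to $O(\delta^2)$, the covariances of $\psi$ with the three terms in (A.7) are therefore

$$-\lambda'E\ddot g,\qquad -\lambda'E\psi\dot g,\qquad -\lambda'E\big[\psi^2\tilde g-(a'\dot g)\tilde g+\psi\dot g\big].$$

They sum to $-\lambda'b$, which proves (4.1). ∎
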